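# A short proof of the moderate deviation theorem for convex M–estimators

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short proof of the theorem of Arcones (2002) on the linear approximation of convex M–estimators at the moderate deviation scale $a_n$. The proof compares the criterion at the estimator and at two lattice points, and uses one Chernoff bound. It needs no uniform approximation of the criterion. The general theorem for convex processes is obtained in full, and is extended to quasi-convex processes. For i.i.d. observations, we correct a misprint in one hypothesis and require exponential tightness of the normalized score. The other hypotheses imply this tightness if $a_n/\sqrt n$ is nonincreasing or if the score has an exponential moment. We show that the requirement, which the original statement omits, cannot be removed.

**Key Words:** M–estimators, moderate deviations, convex processes, exponential tightness.

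**AMS subject classification:** 60F10, 62E20.

## 1 Introduction

We study estimators that minimize a convex random function. Let $X,X_1,X_2,\dots$ be i.i.d. r.v.'s in a measurable space $(S,\mathcal S)$. Let $\Theta\subset\mathbb R^d$ be convex, with interior point $\theta_0$, and let $g:S\times\Theta\to\mathbb R$ be measurable in its first argument. An M–estimator $\hat\theta_n$ is a $\Theta$–valued r.v. that nearly minimizes $\sum_{j=1}^n g(X_j,\theta)$. Fix positive numbers $a_n$ with
$$a_n\to\infty,\qquad s_n:=n^{-1/2}a_n\to0 .$$

The main theorem of Arcones (2002), his Theorem 2.1, concerns kernels that are convex in $\theta$. Its conclusion is that, for every $\tau>0$,
$$\lim_{n\to\infty}a_n^{-2}\log\Pr\{|s_n^{-1}(\hat\theta_n-\theta_0)+2^{-1}V^{-1}\eta_n|\ge\tau\}=-\infty. \tag{1.1}$$
Here $2V$ plays the role of the Hessian of the expected criterion, $\phi:S\to\mathbb R^d$ is a measurable score function, and
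$$\eta_n=a_n^{-1}n^{-1/2}\sum_{j=1}^n(\phi(X_j)-E[\phi(X)]). \tag{1.2}$$
Thus the moderate deviations of $\hat\theta_n$ reduce to those of a sum. Arcones derives (1.1) from a result on general convex processes, his Theorem 2.2. We reprove these two theorems. His results on nonconvex kernels and estimating equations are not considered.

The shortest route to such approximations known to us is that of Pollard (1991) and Hjort and Pollard (1993), written for convergence in probability. It has two stages. A convexity lemma turns pointwise approximation of the criterion into uniform approximation on compact sets. An argument along rays then locates the minimizer. Brunel (2025) also builds on these two stages. Arcones carries them to the exponential scale by means of a Lipschitz estimate for convex functions. He controls the remainder by a three-part truncation, symmetrization and Prokhorov's inequality, and he quotes a moderate deviation principle for $\eta_n$. For other approaches to moderate deviations of M–estimators, see Inglot and Kallenberg (2003) and Gao and Zhao (2011).

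Our proof replaces the two stages by one observation (Lemma 3.2). Suppose that the estimator is far from the minimizer $c$ of the approximating quadratic. Then some lattice point, well separated from $c$, is a convex combination of the estimator and of lattice points very close to $c$. The criterion must be nearly minimal there, although the quadratic is not. Example 2.2 shows that this argument works even when uniform approximation fails. On the probabilistic side, one inequality with one truncation level (Lemma 3.1) handles both the remainder and the score. The proof of (1.1) quotes no result beyond Markov's inequality.

Some of the ingredients are borrowed. Convex combinations of lattice vertices occur in the proof of the convexity lemma in Pollard (1991, Section 6). The segment from $c$ to the estimator is used in Lemma 2 of Hjort and Pollard (1993). Truncation followed by a Chernoff bound is classical. The tail condition (v) below, and its use with a regular norming sequence, go back to Ledoux (1992); see also Eichelsbacher and Löwe (2003).

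Two corrections to Theorem 2.1 of Arcones, in the version dated April 11, 2002, are needed.

First, the limit in hypothesis (vii) is printed as $0$. This is impossible at $\theta=0$, where the remainder vanishes. The intended limit, which his proof uses, is $-\infty$.

Second, his proof uses the exponential tightness of $\eta_n$. For irregular $\{a_n\}$ this does not follow from the stated hypotheses, and (1.1) can be false (Theorem 2.3 and Example 2.1). We prove the tightness when $s_n$ is nonincreasing, and in some other cases. We also show that, for a given norming sequence and score, tightness is necessary and sufficient for (1.1) to hold for all admissible kernels. So we obtain the theorem for every norming sequence and score for which it is true.

Section 2 contains the statements and two examples, and Section 3 the proofs.

We write $|\cdot|$ for the Euclidean norm and set $\log0=-\infty$. Given positive $\epsilon_n\to0$, a sequence $p_n\ge0$ is *negligible* if $\epsilon_n\log p_n\to-\infty$. A finite sum of negligible sequences is negligible. Random vectors $\eta_n$ are *exponentially tight* if
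$$\lim_{K\to\infty}\limsup_{n\to\infty}\epsilon_n\log\Pr\{|\eta_n|\ge K\}=-\infty.$$
In the i.i.d. setting $\epsilon_n=a_n^{-2}$. Large deviation principles (LDP) have speed $\epsilon_n$ and lower semicontinuous rate functions.

## 2 Moderate deviations for convex M–estimators

For $u\in\mathbb R^d$ and $n$ large enough that $\theta_0+s_nu\in\Theta$, put
$$r_n(x,u)=g(x,\theta_0+s_nu)-g(x,\theta_0)-s_nu'\phi(x).$$
Conditions (i)–(ix) below are those of Arcones, with (vii) corrected.

**Theorem 2.1.** *Assume the following, where (vi)–(ix) are required for every $u\in\mathbb R^d$, with $R_n=r_n(X,u)$.*

*(i) $g(x,\cdot)$ is convex for every $x\in S$.*

*(ii) For every $\tau>0$, the sequence $\Pr\{\sum_{j=1}^ng(X_j,\hat\theta_n)\ge\inf_{\theta\in\Theta}\sum_{j=1}^ng(X_j,\theta)+\tau a_n^2\}$ is negligible.*

*(iii) $E[g(X,\theta_0+h)-g(X,\theta_0)]=h'Vh+o(|h|^2)$ as $h\to0$, with $V$ symmetric and positive definite.*

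*(iv) $E[|\phi(X)|^2]<\infty$.*

*(v) $n\Pr\{|\phi(X)|\ge n^{1/2}a_n\}$ is negligible.*

*(vi) $na_n^{-2}E[|R_n|I(|R_n|\ge a_n^2)]\to0$.*

*(vii) $n\Pr\{|R_n|\ge a_n^2\}$ is negligible.*

*(viii) $na_n^{-2}E[e^{\lambda|R_n|}I(1\le|R_n|\le a_n^2)]\to0$ for every $\lambda>0$.*

*(ix) $na_n^{-2}\operatorname{Var}(R_nI(|R_n|\le1))\to0$.*

*Then (1.1) holds for every $\tau>0$ in each of the following cases.*

*(A) $s_n$ is nonincreasing or, more generally, $s_n\le Cs_k$ for some constant $C$ and all $k\le n$.*

*(B) $E[e^{\lambda_0|\phi(X)|}]<\infty$ for some $\lambda_0>0$.*

*(C) The sequence (1.2) is exponentially tight.*

*Moreover, under (iv) and (v), each of (A) and (B) implies (C).*

The next theorem needs no independence. A function on a convex set is *quasi-convex* if its value at a convex combination of finitely many points is at most the largest of its values at those points. Convex functions are quasi-convex, and the convex case is Theorem 2.2 of Arcones.

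**Theorem 2.2.** *Let $\{G_n(\theta):\theta\in\Theta\}$ be real stochastic processes, $\hat\theta_n$ r.v.'s in $\Theta$, and $\eta_n$ r.v.'s in $\mathbb R^d$. Let $M_n,V_n$ be nonsingular symmetric $d\times d$ matrices, and let $0<\epsilon_n\to0$. Put*
$$\Delta_n=G_n(\hat\theta_n)-\inf_{\theta\in\Theta}G_n(\theta),\qquad Z_n(u)=G_n(\theta_0+M_n^{-1}u)-G_n(\theta_0)-u'\eta_n-u'V_nu .$$
*Assume that:*

*(i) $G_n$ is quasi-convex.*

*(ii) $\Pr\{\Delta_n\ge\tau\}$ is negligible for every $\tau>0$.*

*(iii) For every $u\in\mathbb R^d$, $Z_n(u)$ is defined for large $n$, and $\Pr\{|Z_n(u)|\ge\tau\}$ is negligible for every $\tau>0$.*

*(iv) $\{\eta_n\}$ is exponentially tight.*

*(v) For some $0<\alpha\le\beta<\infty$ and all large $n$, the eigenvalues of $V_n$ lie in $[\alpha,\beta]$.*

*Then $\Pr\{|M_n(\hat\theta_n-\theta_0)+2^{-1}V_n^{-1}\eta_n|\ge\tau\}$ is negligible for every $\tau>0$. If also $V_n^{-1}\eta_n$ satisfies the LDP with rate function $J$, then $M_n(\hat\theta_n-\theta_0)$ satisfies it with rate function $v\mapsto J(-2v)$.*

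Condition (C) in Theorem 2.1 is the weakest possible, in the following sense.

**Theorem 2.3.** *Suppose that $\{a_n\}$, $X$ and $\phi$ satisfy (iv) and (v) of Theorem 2.1, but not (C). Then there is a kernel $g$ on $S\times\mathbb R^d$, with exact minimizer $\hat\theta_n$, for which (i)–(ix) hold and (1.1) fails at $\tau=1$.*

**Example 2.1.** (An irregular norming sequence.) The situation of Theorem 2.3 occurs, even with $a_n$ nondecreasing. Let $m_1=2$, $m_{j+1}=2^{m_j^5}$ and $n_j=m_j^8$. Put $a_n=m_j^2$ for $n_j\le n<n_{j+1}$, and $a_n=1$ for $n<n_1$. Let $X$ take each of the values $\pm m_j^5$ with probability $m_j^{-12}$, and the value $0$ otherwise. Take $\phi(x)=x$.

Then $E[X^2]=2\sum_jm_j^{-2}<\infty$. For $n_j\le n<n_{j+1}$ we have $s_n\le m_j^{-2}$ and $n^{1/2}a_n\ge m_j^6$, so
$$n\Pr\{|X|\ge n^{1/2}a_n\}\le m_{j+1}^8\cdot4m_{j+1}^{-12}=4\cdot2^{-4m_j^5}.$$
Since $a_n^2=m_j^4$, condition (v) holds.

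Now let $n=n_j$. If the first $m_j^2$ observations equal $m_j^5$ and the others have a nonnegative sum, then $\eta_n\ge m_j$. By symmetry, this event has probability at least $2^{-1}m_j^{-12m_j^2}=\exp(-o(a_n^2))$. Hence (C) fails.

**Example 2.2.** (No uniform approximation.) Take $\Theta=\mathbb R$, $\theta_0=0$, $M_n=V_n=1$, $\eta_n=0$ and
$$G_n(\theta)=(\theta-n^{-1})^2-(1-2n|\theta-n^{-1}|)_+ .$$
This is an increasing function of $|\theta-n^{-1}|$, so it is quasi-convex with minimizer $\hat\theta_n=n^{-1}$. We have $Z_n(u)\to0$ for each $u$, and Theorem 2.2 applies. However, $Z_n(n^{-1})\to-1$. So the conclusion of the convexity lemma is false under the hypotheses of Theorem 2.2.

## 3 Proofs

We use two lemmas. The first is the Chernoff bound after truncation.

**Lemma 3.1.** *Let $Y,Y_1,\dots,Y_n$ be i.i.d. integrable real r.v.'s. Let $b,t,\lambda>0$ and $m\in\mathbb R$. Put $\bar Y=YI(|Y|<b)$ and*
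$$\rho=nb^{-1}E[|Y|I(|Y|\ge b)],\qquad\sigma=nb^{-1}E[(\bar Y-m)^2e^{\lambda|\bar Y-m|}].$$
*If $\rho\le t$, then*
$$\Pr\Big\{\Big|b^{-1}\sum_{j=1}^n(Y_j-E[Y])\Big|\ge2t\Big\}\le n\Pr\{|Y|\ge b\}+2e^{-b(\lambda t-\lambda^2\sigma)} .$$

PROOF. We have $n|E[Y]-E[\bar Y]|\le tb$. So the event on the left implies that some $|Y_j|\ge b$ or that $|\sum_j(\bar Y_j-E[\bar Y])|\ge tb$. Let $W=\pm(\bar Y-m)$. Since $\log x\le x-1$ and $e^x-1-x\le x^2e^{|x|}$,
$$\log E[e^{\lambda(W-E[W])}]\le E[e^{\lambda W}-1-\lambda W]\le\lambda^2\sigma b/n .$$
Apply Markov's inequality to $\exp(\pm\lambda\sum_j(\bar Y_j-E[\bar Y]))$. □

Let $L_\delta=\delta d^{-1/2}\mathbb Z^d$. The cells of this lattice are cubes of diameter $\delta$.

**Lemma 3.2.** *Let $\delta,\tau>0$ and $y,c\in\mathbb R^d$, with $|y-c|\ge\tau$. There is a point $z\in L_\delta$, with $\big||z-c|-\tau/2\big|\le\delta$, which is a convex combination of $y$ and of points of $L_\delta$ within distance $3\delta$ of $c$.*

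PROOF. Let $q=\tau/(2|y-c|)\le1/2$. The point $p=qy+(1-q)c$ is at distance $\tau/2$ from $c$. Choose $z\in L_\delta$ with $|z-p|\le\delta$, and put $x=c+(z-p)/(1-q)$. Then $z=qy+(1-q)x$ and $|x-c|\le2\delta$. Finally, $x$ is a convex combination of the vertices of a cell containing it. □

PROOF OF THEOREM 2.2. Fix $\tau,K>0$ and put
$$\delta=\frac{\tau}{24}\sqrt{\alpha/\beta},\qquad\kappa=9\beta\delta^2=\frac{\alpha\tau^2}{64},\qquad N=\{u\in L_\delta:|u|\le K/(2\alpha)+\tau\}.$$
The set $N$ is finite, nonrandom and independent of $n$. Take $n$ so large that (v) applies and $Z_n$ is defined on $N$. Write
$$y=M_n(\hat\theta_n-\theta_0),\qquad c=-2^{-1}V_n^{-1}\eta_n,\qquad Q(u)=(u-c)'V_n(u-c).$$
Completing the square gives
$$F(u):=G_n(\theta_0+M_n^{-1}u)-G_n(\theta_0)+c'V_nc=Q(u)+Z_n(u).$$
The function $F$ is quasi-convex, and $F(y)\le F(u)+\Delta_n$ throughout its domain.

Suppose that $|\eta_n|<K$ and $|y-c|\ge\tau$. Then $|c|\le K/(2\alpha)$, so all the lattice points in Lemma 3.2 belong to $N$. Let $z$ be as in that lemma. Among the lattice points within $3\delta$ of $c$, let $w$ be one at which $F$ is largest. Then
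$$F(z)\le\max(F(y),F(w))\le F(w)+\Delta_n .$$
Also $Q(z)\ge\alpha(\tau/4)^2=4\kappa$ and $Q(w)\le9\beta\delta^2=\kappa$. Hence
$$3\kappa\le Z_n(w)-Z_n(z)+\Delta_n,$$
and one of the three terms on the right is at least $\kappa$. Therefore
$$\Pr\{|y-c|\ge\tau\}\le\Pr\{|\eta_n|\ge K\}+\Pr\{\Delta_n\ge\kappa\}+\sum_{u\in N}\Pr\{|Z_n(u)|\ge\kappa\}.$$
By (ii) and (iii), all terms on the right except the first are negligible. Apply $\limsup_n\epsilon_n\log$, let $K\to\infty$, and use (iv). This proves the first assertion.

The second assertion follows from two standard facts (Dembo and Zeitouni, 1998, Lemma 1.2.18 and Theorem 4.2.13). If an exponentially tight sequence satisfies the LDP, its rate function has compact level sets. An LDP with such a rate function passes from $c_n$ to $y_n$ whenever $\Pr\{|y_n-c_n|\ge\tau\}$ is negligible for all $\tau>0$. Here $c_n=-2^{-1}V_n^{-1}\eta_n$ is exponentially tight by (iv) and (v). □

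PROOF OF THEOREM 2.1. We apply Theorem 2.2 with $G_n(\theta)=a_n^{-2}\sum_{j=1}^ng(X_j,\theta)$, $M_n=s_n^{-1}I_{d\times d}$, $V_n=V$, and $\eta_n$ as in (1.2). Its hypotheses (i), (ii) and (v) are immediate. We check the other two by Lemma 3.1 with $b=a_n^2$.

*The remainder.* Fix $u$, and let $Y=R_n$ and $Y_j=r_n(X_j,u)$. These are integrable for large $n$, by (iii) and (iv). By (iii),
$$Z_n(u)=a_n^{-2}\sum_{j=1}^n(Y_j-E[Y])+o(1),$$
where the $o(1)$ is nonrandom. Fix $t,\lambda>0$. In Lemma 3.1 take $m=E[YI(|Y|\le1)]$, so that $|m|\le1$, and suppose that $a_n>1$. On $\{1<|Y|<a_n^2\}$ we have $|\bar Y-m|\le2|Y|\le2e^{|Y|}$. Elsewhere $\bar Y=YI(|Y|\le1)$ and $|\bar Y-m|\le2$. Thus
$$\sigma\le na_n^{-2}\Big(e^{2\lambda}\operatorname{Var}(YI(|Y|\le1))+4E[e^{(2\lambda+2)|Y|}I(1\le|Y|\le a_n^2)]\Big),$$
which tends to $0$ by (viii) and (ix). Also $\rho\to0$ by (vi). Lemma 3.1 and (vii) give
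$$\limsup_{n\to\infty}a_n^{-2}\log\Pr\{|Z_n(u)|\ge3t\}\le-\lambda t .$$
Since $\lambda$ is arbitrary, hypothesis (iii) of Theorem 2.2 holds. This proves (1.1) in case (C).

*The score.* It remains to derive (C) from (A) or (B). Let $\xi$ be a coordinate of $\phi(X)$, and put $b_n=n^{1/2}a_n=ns_n$. In Lemma 3.1 take $Y=s_n\xi$, $m=0$ and $\lambda=1$. The normalized sum there is the corresponding coordinate of $\eta_n$. The term $n\Pr\{|Y|\ge a_n^2\}$ is negligible by (v), and
$$\rho\le a_n^{-2}E[\xi^2]\to0,\qquad\sigma=\sigma_n:=E[\xi^2e^{s_n|\xi|}I(|\xi|<b_n)].$$
So (C) follows, on letting $t\to\infty$ in the lemma, once we know that $\limsup_n\sigma_n<\infty$. Under (B) this is clear, because $s_n\to0$.

Assume (A), and let $b_1\le x<b_n$. Take the largest $k<n$ with $b_k\le x$. Then $x<b_{k+1}\le2Cb_k$, and so $s_nx\le2C^2s_kb_k=2C^2a_k^2$. Therefore
$$x^2e^{2s_nx}\Pr\{|\xi|\ge x\}\le4C^2a_k^2e^{4C^2a_k^2}\,k\Pr\{|\phi(X)|\ge b_k\}.$$
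By (v), the right side is bounded by a constant $B$ independent of $k$. For large $n$ we may use this bound at $x=j/s_n$ for all integers $1\le j<a_n^2$. Splitting according to the integer part of $s_n|\xi|$ gives
$$\sigma_n\le eE[\xi^2]+\sum_{1\le j<a_n^2}(2j/s_n)^2e^{j+1}\Pr\{|\xi|\ge j/s_n\}\le eE[\xi^2]+4B\sum_{j\ge1}e^{1-j}.\quad\square$$

The remaining proof concerns only the necessity of (C).

PROOF OF THEOREM 2.3. Since (C) fails, there are $D<\infty$ and $n_1<n_2<\cdots$ such that
$$\Pr\{|\eta_{n_j}|\ge2^j+1\}\ge\exp(-Da_{n_j}^2). \tag{3.1}$$
Put $h_j=s_{n_j}$ and
$$\psi(t)=\sum_{j\ge1}h_j(t-2^jh_j)_+,\qquad t\ge0 .$$
The $j$th term is at most $2^{-j}t^2$ and vanishes near $0$. Hence $\psi$ is finite, convex and nondecreasing, and $\psi(t)=o(t^2)$ as $t\to0$. Take $\theta_0=0$ and
$$g(x,\theta)=\theta'(\phi(x)-E[\phi(X)])+2^{-1}|\theta|^2+\psi(|\theta|).$$
The empirical criterion is strictly convex and coercive. Let $\hat\theta_n$ be its minimizer. Conditions (i)–(iii) hold with $2V=I_{d\times d}$. The remainder $R_n$ is nonrandom and tends to $0$, so (vi)–(ix) hold too.

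Let $n=n_j$ and $v=s_n\eta_n$, and suppose that $|\eta_n|\ge2^j+1$. Then $|v|-h_j\ge2^jh_j$. The average criterion is $\theta'v+|\theta|^2/2+\psi(|\theta|)$, so $|\hat\theta_n|$ minimizes over $t\ge0$ the function
$$\big(t^2/2-t(|v|-h_j)\big)+\big(\psi(t)-h_jt\big).$$
For $t\ge|v|-h_j$, the first summand is strictly increasing and the second is nondecreasing. Hence $|\hat\theta_n|\le|v|-h_j$, and
$$|s_n^{-1}\hat\theta_n+\eta_n|\ge h_j^{-1}(|v|-|\hat\theta_n|)\ge1 .$$
By (3.1), this contradicts (1.1) at $\tau=1$. □
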